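\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\title{Quantile and moment neural networks without compact support:\\ universality and exact asymptotic errors}
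\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Warin showed that neural networks fed with quantiles or moments approximate continuous functionals of distributions supported in a fixed compact set. We remove the support assumption and compute the asymptotic error. Consider the laws on $\R^d$ with $\E e^{H(|X|)}\le L$, where $H(r)$ is convex and superlinear in $\log r$. Moment networks are universal on this class exactly when $\int^\infty H(r)r^{-2}\dd r=\infty$. In that case their worst-case error on $\Wc_p$-Lipschitz functionals, at degree $K$, is equivalent to $\Lambda_{d,p}/(2B_K)$ for every $d$ and every finite $p$. The scale $B_K$ is an explicit integral of $H$. The constant $\Lambda_{d,p}$ does not depend on the tail, and $\Lambda_{1,2}=\pi$. We also find the exact asymptotic error of the univariate quantile network for every such tail. Finally, quantiles of monomials give universal networks on every compact subset of the Wasserstein space, in every dimension.
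\end{abstract}

\section{Introduction}

In mean-field games and control, the unknown is a function of a probability distribution. A neural network can only receive finitely many features of that distribution. Pham and Warin \cite{PW} used bins and learned averages. Warin \cite{W} proposed quantiles and moments, and proved two universal approximation theorems. The quantile theorem concerns laws with a $C^1$ density on a bounded segment, and the moment theorem concerns laws on a bounded rectangle. Neither gives a rate, and neither covers Gaussian laws or the laws of nondegenerate diffusions. A third network in \cite{W}, based on quantiles of monomials, is studied only numerically.

With learned test functions, universality is known beyond compact supports, see \cite{Wang}, and rates for composite functionals on bounded domains are given in \cite{SYZ}. For moments, the question is how far apart two laws with the same moments up to degree $K$ can be. On a segment, the answer in $\Wc_1$ has order $1/K$ \cite{KV}. Noisy moments and cubes are treated in \cite{MMRS}, and Fourier analogues on compact spaces in \cite{BC}. For unbounded supports there are upper bounds in weak metrics due to Klebanov and Mkrtchyan (see \cite{RKSF}), and in $\Wc_p$ for univariate sub-Gaussian laws \cite{RW}.

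The dual subject is weighted polynomial approximation. There the density criterion $\int^\infty H(r)r^{-2}\dd r=\infty$ and the orders in the univariate Jackson theorems are classical \cite{Lub}. Koehler and Wu \cite{KW} give multivariate $L^2$ approximation bounds under Carleman's condition. The work closest to ours in method is that of Ganzburg \cite{G}. For regular exponential weights, he shows that weighted polynomial approximation becomes, after rescaling, approximation by entire functions of exponential type. To our knowledge, the asymptotic value of the worst-case Wasserstein error on a class of unbounded laws had not been determined.

We work on the classes $\{\mu:\E_{X\sim\mu}e^{H(|X|)}\le L\}$ and obtain the following results.
\begin{itemize}
\item Our main result, Theorem \ref{th:mom}, concerns the moment network. Whenever this network is universal, its worst-case error on $1$-Lipschitz functionals for $\Wc_p$ is
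\[
\frac{\Lambda_{d,p}+o(1)}{2B_K}.
\]
This holds for all $d\ge1$ and $1\le p<\infty$, up to the threshold of universality. The tail enters only through $B_K$, and $(d,p)$ only through $\Lambda_{d,p}$. For $d=1$ and $p=2$, the error is equivalent to $\pi/(4\sqrt K)$ for the weight $e^{x^2}$, and to $\pi^2/(4\log K)$ for the weight $e^{|x|}$.
\item The univariate quantile network has error equivalent to $\frac12(2/K)^{1/p}H^{-1}(\log K)$. No density is required (Theorem \ref{th:quant}).
\item The quantile of moments network is universal on every compact subset of $\Pc_p(\R^d)$, including those on which moments fail (Theorem \ref{th:qm}).
\end{itemize}

Section \ref{sec:learn} defines the error and prepares the tools. Section \ref{sec:nets} treats the three networks in turn. Section \ref{sec:tests} evaluates the formulas on standard tails, and Section \ref{sec:concl} lists what remains open.

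\vspace{2mm}
\noindent{\bf Notations.} For $1\le p<\infty$, $\Pc_p(\R^d)$ is the set of laws with a finite moment of order $p$, and $\Wc_p$ is the Wasserstein distance for the Euclidean norm $|\cdot|$. We write $\hat\mu(\xi)=\int e^{i\xi\cdot x}\mu(\mathrm{d}x)$ and $x^k=\prod_jx_j^{k_j}$. On $\R$, $Q_\mu(u)=\inf\{x:\mu((-\infty,x])\ge u\}$. A network is a feedforward network of any size with a fixed continuous non-polynomial activation. Networks are dense in the continuous functions on any compact subset of $\R^n$ \cite{LLPS}. The constants $c,C>0$ never depend on $K$ or on the choice of laws in the class.

\section{Learning distribution functions under a tail condition}\label{sec:learn}

\subsection{The error of a family of features}

Let $\Sc\subset\Pc_p(\R^d)$ be compact, and let $R:\Sc\to\R^n$ be a bounded feature map. We allow $R$ to be discontinuous, as quantiles are. For a continuous $V:\Sc\to\R$, set
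\[
e(V,R)=\inf_{\Phi\text{ network}}\ \sup_{\mu\in\Sc}|V(\mu)-\Phi(R(\mu))|,
\qquad
\omega_V(t)=\max_{\Wc_p(\mu,\nu)\le t}|V(\mu)-V(\nu)|.
\]
Vector-valued functionals are handled coordinate by coordinate. We define
\begin{align*}
\Ec_p(R)&=\sup\{e(V,R): V\text{ is $1$-Lipschitz for }\Wc_p\},\\
\Delta_p(R)&=\lim_{\eta\downarrow0}\ \sup\{\Wc_p(\mu,\nu):\mu,\nu\in\Sc,\ |R(\mu)-R(\nu)|\le\eta\}.
\end{align*}
The following lemma is a standard optimal recovery argument.

\begin{Lemma}\label{lem:net}
Let $o_\eta=\sup\{|V(\mu)-V(\nu)|:|R(\mu)-R(\nu)|\le\eta\}$. Then
\begin{equation}\label{eq:net}
e(V,R)=\tfrac12\lim_{\eta\downarrow0}o_\eta\le\tfrac12\,\omega_V(\Delta_p(R)),
\qquad
\Ec_p(R)=\tfrac12\Delta_p(R).
\end{equation}
If $R$ is continuous, then $\Delta_p(R)=\max\{\Wc_p(\mu,\nu):R(\mu)=R(\nu)\}$.
\end{Lemma}

\begin{proof}
A network is uniformly continuous on the bounded set $R(\Sc)$, so $2e(V,R)\ge\lim o_\eta$. Conversely, fix $\eta>0$ and $\lambda\ge2\|V\|_\infty/\eta$. The Lipschitz function $g(y)=\inf_\nu\{V(\nu)+\lambda|y-R(\nu)|\}$ satisfies $V-o_\eta\le g\circ R\le V$. Approximating $g+o_\eta/2$ by networks gives $e(V,R)\le o_\eta/2$.

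Take pairs $(\mu_j,\nu_j)$ with $|R(\mu_j)-R(\nu_j)|\to0$ along which $\lim o_\eta$ is attained. A subsequence converges to a pair at distance at most $\Delta_p(R)$. This gives the inequality in \eqref{eq:net}, and hence $\Ec_p\le\Delta_p/2$. Now take such pairs along which $\Delta_p(R)$ is attained, with limit $(\mu,\nu)$. For $V=\Wc_p(\cdot,\mu)$ we have $V(\nu_j)-V(\mu_j)\to\Delta_p(R)$, so $\Ec_p\ge\Delta_p/2$. If $R$ is continuous, then $R(\mu)=R(\nu)$.
\end{proof}

\subsection{Distributions with a prescribed tail}

A \emph{tail function} is a function $H:[0,\infty)\to[0,\infty)$ such that
\[
H=0\text{ on }[0,1],\qquad t\mapsto H(e^t)\text{ is convex on }\R,\qquad H(r)/\log r\to\infty\quad(r\to\infty).
\]
The first condition is a normalization. The function $h(r)=rH'(r)$, with the right derivative, is nondecreasing and tends to infinity. For $L>1$ we set
\[
\Cc_{H,L}=\Big\{\mu\text{ a probability on }\R^d:\ \int e^{H(|x|)}\mu(\mathrm{d}x)\le L\Big\}.
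\]
This set is weakly compact, and every power of $|x|$ is uniformly integrable on it. It is therefore compact for every $\Wc_p$, and all moments are continuous on it. \emph{Except in Section \ref{sec:qm}, we take $\Sc=\Cc_{H,L}$.}

Define
\[
N(a)=\frac2\pi\int_0^{\pi/2}h(a\sin\theta)\dd\theta=\frac2\pi\int_{[1,a]}\arccos(b/a)\dd h(b).
\]
The function $N$ is continuous, vanishes on $[0,1]$, is strictly increasing once positive, and tends to infinity. For $s>0$, let $a_s$ be the solution of $N(a_s)=s$. This is the Mhaskar--Rakhmanov--Saff number \cite{ST}. The \emph{bandwidth} at degree $K$ is
\begin{equation}\label{eq:B}
B_K=\int_1^{a_K}\frac{\mathrm{d}N(a)}{a}=\int_0^K\frac{\mathrm{d}s}{a_s}.
\end{equation}
For regular weights it is the scale used in \cite{G}.

Let $g_a$ be the Green function of $\C\setminus[-a,a]$ with pole at infinity. It is continuous on $\C$, harmonic off $[-a,a]$, zero on $[-a,a]$, and equal to $\log|z|+O(1)$ at infinity. For real $x,y$ with $|x|\ge a$,
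\[
g_a(x)=\operatorname{arcosh}(|x|/a),\qquad g_a(iy)=\operatorname{arsinh}(|y|/a)\le|y|/a.
\]
The first identity below is a case of the Buyarov--Rakhmanov formula \cite{BR}.

\begin{Lemma}\label{lem:green}
For $x\in\R$ we have $H(|x|)=\int_1^\infty g_a(x)\dd N(a)$. Moreover,
\[
B_K=\frac2\pi\int_1^{a_K}\frac{H'(r)\dd r}{r\sqrt{1-r^2/a_K^2}},
\qquad
B_K\uparrow\frac2\pi\int_1^\infty\frac{H(r)}{r^2}\dd r\quad(K\to\infty).
\]
\end{Lemma}

\begin{proof}
Replace $a_K$ by a fixed upper limit $A$. The identities are then linear in $H$, and $H(r)=\int\log^+(r/b)\dd h(b)$. By Tonelli's theorem it suffices to check them for $\log^+(r/b)$, for which $N'(a)=2b/(\pi a\sqrt{a^2-b^2})$ on $(b,\infty)$. For $s>b$, the substitution $u=a^2$ gives
\[
\int_b^s\frac{\mathrm{d}N(a)}{\sqrt{s^2-a^2}}=\frac b\pi\int_{b^2}^{s^2}\frac{\mathrm{d}u}{u\sqrt{(s^2-u)(u-b^2)}}=\frac1s.
\]
Integrate over $s\in(b,r)$ and use $g_a(r)=\int_a^r(s^2-a^2)^{-1/2}\dd s$ for $r\ge a$. This proves the first identity. Next, for $A>b$,
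\[
\int_b^A\frac{\mathrm{d}N(a)}a=\frac2\pi\sqrt{b^{-2}-A^{-2}}=\frac2\pi\int_b^A\frac{\mathrm{d}r}{r^2\sqrt{1-r^2/A^2}}.
\]
As $A\to\infty$, this increases to $2/(\pi b)=\frac2\pi\int_1^\infty\log^+(r/b)\,r^{-2}\dd r$.
\end{proof}

\subsection{The frequencies determined by the moments}

The next two lemmas show that weighted polynomials of degree $K$ reach the frequencies below $B_K$ and no others. The first is the classical weighted Bernstein--Walsh inequality \cite{ST} on the imaginary axis.

\begin{Lemma}\label{lem:BW}
Let $P$ be a complex polynomial of one variable, of degree at most $K$, with $|P(x)|\le e^{H(|x|)}$ on $\R$. Then $|P(iy)|\le e^{B_K|y|}$ for all $y\in\R$.
\end{Lemma}

\begin{proof}
Set $U(z)=\int_1^{a_K}g_a(z)\dd N(a)$. This function is continuous, harmonic off $[-a_K,a_K]$, and equal to $K\log|z|+O(1)$ at infinity. By Lemma \ref{lem:green}, $U(x)=H(|x|)$ on $[-a_K,a_K]$. Thus $\log|P|-U$ is subharmonic and bounded above off this segment, and nonpositive on it. By the maximum principle it is nonpositive everywhere. Finally, $U(iy)\le B_K|y|$.
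\end{proof}

\begin{Lemma}\label{lem:exp}
Assume $B_K\to\infty$, and fix $\eps\in(0,1)$. There are $c,C>0$ such that, for all large $K$ and all real $t$ with $|t|\le(1-\eps)B_K$, some polynomial $P$ of degree at most $K$ satisfies
\[
|e^{itx}-P(x)|\le Ce^{-c\sqrt{B_K}}\,e^{H(|x|)},\qquad x\in\R.
\]
\end{Lemma}

\begin{proof}
Fix $\rho\in(0,1)$ with $\rho^2>1-\eps$.

\emph{Step 1: one scale.} We claim that, for every integer $m\ge1$ and every real $\tau$ with $|\tau|\le\rho m$, some $P$ of degree at most $m$ satisfies
\begin{equation}\label{eq:one}
|e^{i\tau x}-P(x)|\le Ce^{-cm}e^{mg_1(x)},\qquad x\in\R,
\end{equation}
where $c,C$ depend only on $\rho$. Choose $s>0$ so small that $\kappa=s-\rho\sinh s>0$. Expand the entire function $e^{i\tau x}=\sum_kc_kT_k(x)$ in Chebyshev polynomials. On the ellipse $\{g_1=s\}$ we have $|\operatorname{Im}z|\le\sinh s$, so Cauchy's estimate gives
\[
|c_k|\le2e^{|\tau|\sinh s-ks}\le2e^{-\kappa m}e^{(m-k)s}.
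\]
We also have $|c_k|\le2$, and hence $|c_k|\le2e^{-\kappa m/2}e^{(m-k)s/2}$. Take $P=\sum_{k\le m}c_kT_k$, write $g=g_1(x)$, and recall that $|T_k(x)|\le e^{kg}$. If $g\le s/2$, then
\[
|e^{i\tau x}-P(x)|\le\sum_{k>m}|c_k|e^{kg}\le2e^{-\kappa m}e^{mg}\sum_{l\ge1}e^{-ls/2}.
\]
If $g>s/2$, then
\[
|e^{i\tau x}-P(x)|\le1+\sum_{k\le m}|c_k|e^{kg}\le\big(e^{-ms/2}+2(m+1)e^{-\kappa m/2}\big)e^{mg}.
\]
This proves \eqref{eq:one}.

\emph{Step 2: sharing the degree between scales.} For $j\ge1$, let $A_j=\rho^{-j}$. Let $n_j$ be the $\mathrm{d}N$-measure of $(\rho A_j,A_j]\cap[1,a_K]$, and put $m_j=\lfloor n_j\rfloor$. Since $g_a(x)$ is nonincreasing in $a$, Lemma \ref{lem:green} and \eqref{eq:B} give
\begin{equation}\label{eq:budget}
\sum_jm_j\le K,\qquad\sum_jm_jg_{A_j}(x)\le H(|x|),\qquad\sum_j\frac{n_j}{A_j}\ge\rho B_K.
\end{equation}
We keep the scales in the finite set $J=\{j:m_j\ge j\sqrt{B_K}\}$. Then
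\[
\sum_{j\in J}\frac{m_j}{A_j}\ge\sum_{j\ge1}\frac{n_j-1-j\sqrt{B_K}}{A_j}\ge\rho B_K-C(1+\sqrt{B_K}).
\]
For large $K$, the right side exceeds $(1-\eps)B_K/\rho$. We can therefore write $t=\sum_{j\in J}t_j$ with $|t_j|A_j\le\rho m_j$.

Apply \eqref{eq:one} in the variable $x/A_j$. We obtain polynomials $P_j$ of degree at most $m_j$ with $|e^{it_jx}-P_j(x)|\le\delta_jw_j(x)$, where $\delta_j=Ce^{-cj\sqrt{B_K}}$ and $w_j=\exp(m_jg_{A_j})\ge1$. The product $P=\prod_{j\in J}P_j$ has degree at most $K$, and
\[
|e^{itx}-P(x)|\le\prod_{j\in J}(1+\delta_jw_j(x))-1\le\Big(\prod_{j\in J}(1+\delta_j)-1\Big)\prod_{j\in J}w_j(x).
\]
We conclude with \eqref{eq:budget} and $\sum_j\delta_j=O(e^{-c\sqrt{B_K}})$.
\end{proof}

\subsection{The limiting constant}

Let $\Lambda_{d,p}$ be the supremum of $\Wc_p(\alpha,\beta)$ over all laws $\alpha,\beta$ on $\R^d$ that have moments of every order and satisfy
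\begin{equation}\label{eq:gap}
\hat\alpha(\xi)=\hat\beta(\xi)\qquad\text{for }|\xi|\le1.
\end{equation}
This number is nondecreasing in $p$ and does not involve $H$ or $L$. We estimate it with known tools: a kernel of Yudin's type \cite{Y}, lattices, and two sharp univariate inequalities. Lattices are used for a related constant of Lipschitz approximation in \cite{Sph}.

\begin{Proposition}\label{prop:L}
We have $0<\Lambda_{d,p}<\infty$. For $1\le p\le2$,
\[
\Lambda_{1,p}=\pi,\qquad d/e\le\Lambda_{d,p}\le3(d+2).
\]
\end{Proposition}

\begin{proof}
\emph{Upper bounds.} Take $\varphi\in C_c^\infty(\{|\xi|<1/2\})$ with $\|\varphi\|_2=1$. Then $w=(2\pi)^{-d}|\hat\varphi|^2$ is a Schwartz probability density, and $\hat w$ is supported in the unit ball. Under \eqref{eq:gap} we have $\alpha*w=\beta*w$, so
\[
\Wc_p(\alpha,\beta)\le2\Big(\int|x|^pw(x)\dd x\Big)^{1/p}<\infty.
\]
For $p=2$ the integral equals $\|\nabla\varphi\|_2^2$. Let $\varphi$ tend in $H^1_0$ to a multiple of $(1/4-|\xi|^2)_+$, whose Rayleigh quotient is $2d(d+4)$. This gives $\Lambda_{d,2}\le\sqrt{8d(d+4)}\le3(d+2)$.

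For $d=1$ we use two published inequalities. Rio's inequality \cite{Rio} (see also \cite[Theorem 3.1]{BB}) states that
\[
\Wc_2(\alpha,\beta)^2\le4\sup\Big\{\int u\dd(\alpha-\beta):u'\text{ is $1$-Lipschitz}\Big\}.
\]
The Bohr--Favard inequality \cite{Ho} states that $\|v\|_\infty\le\frac{\pi^2}8\|v''\|_\infty$ if $v$ is bounded and its Fourier transform vanishes on $(-1,1)$.

Under \eqref{eq:gap}, $\alpha$ and $\beta$ have the same mean. Hence $G(x)=\int(x-y)_+(\alpha-\beta)(\mathrm{d}y)$ is integrable, $G''=\alpha-\beta$, and $\hat G=0$ on $[-1,1]$. For $u$ as above, the function $v(x)=\int G(x+y)u''(y)\dd y$ meets the Bohr--Favard hypotheses, and $\|v''\|_\infty\le2$. Thus $\int u\dd(\alpha-\beta)=v(0)\le\pi^2/4$, and $\Lambda_{1,2}\le\pi$.

\emph{Lower bounds.} Let $\Gamma$ be a lattice with no nonzero point in the closed unit ball. Let $\Gamma'=\{x:x\cdot\gamma\in2\pi\mathbb Z\text{ for all }\gamma\in\Gamma\}$. Dilate $w$ so that $\hat w(\xi+\gamma)=0$ whenever $|\xi|\le1$ and $\gamma\in\Gamma\setminus\{0\}$. By Poisson summation, each measure
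\[
\alpha_y=\operatorname{covol}(\Gamma')\sum_{x\in\Gamma'+y}w(x)\delta_x,\qquad y\in\R^d,
\]
has Fourier transform $\hat w$ on the unit ball. So these are probability measures, and any two satisfy \eqref{eq:gap}. Since $\Wc_1(\alpha_0,\alpha_y)\ge\operatorname{dist}(y,\Gamma')$, the constant $\Lambda_{d,1}$ is at least the covering radius $\varrho$ of $\Gamma'$.

For $d=1$, the lattices $(1+\eps)\mathbb Z$ give $\Lambda_{1,1}\ge\pi$. For $d\ge2$, let $v_d\le(2\pi e/d)^{d/2}$ be the volume of the unit ball. The Minkowski--Hlawka theorem \cite[Chapter VI]{Ca} provides an admissible $\Gamma$ with any prescribed covolume greater than $v_d$. Since $v_d\varrho^d\ge\operatorname{covol}(\Gamma')=(2\pi)^d/\operatorname{covol}(\Gamma)$, we obtain $\Lambda_{d,1}\ge2\pi v_d^{-2/d}\ge d/e$.
\end{proof}

\section{The networks}\label{sec:nets}

\subsection{The quantile network in dimension one}

This network is $\Phi(\bQ^K_\mu)$, where $\bQ^K_\mu=(Q_\mu(u_j))_{1\le j\le K}$ and $u_j=j/(K+1)$. By Markov's inequality,
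\begin{equation}\label{eq:markov}
e^{H(|Q_\mu(u)|)}\le\frac L{\min(u,1-u)},\qquad\mu\in\Cc_{H,L},\quad 0<u<1,
\end{equation}
so the features are bounded on the class. For $K\ge2$, let $r_K$ be the solution of $H(r_K)=\log K$. We have $r_K\to\infty$ and $r_K=K^{o(1)}$.

\begin{Theorem}\label{th:quant}
Let $d=1$, $1\le p<\infty$ and $L>1$, and let $H$ be any tail function. Then
\[
\Ec_p(\bQ^K)\sim\frac{r_K}2\Big(\frac2K\Big)^{1/p}\qquad(K\to\infty).
\]
In particular, $e(V,\bQ^K)\to0$ for every continuous $V$ on $\Cc_{H,L}$.
\end{Theorem}

\begin{proof}
By Lemma \ref{lem:net}, it suffices to show that $\Delta_p(\bQ^K)\sim r_K(2/K)^{1/p}$. Fix $\lambda>1$, and note that
\begin{equation}\label{eq:rapid}
H(\lambda r)-H(r)\ge h(r)\log\lambda\to\infty\qquad(r\to\infty).
\end{equation}

For the upper bound, put $A=\lambda r_K$ and let $\bar\mu$ be the image of $\mu$ under the projection onto $[-A,A]$. The function $r^pe^{-H(r)}$ is eventually decreasing. By \eqref{eq:rapid}, uniformly on the class,
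\[
\Wc_p(\mu,\bar\mu)^p\le LA^pe^{-H(A)}=o(r_K^p/K).
\]
Suppose that $|\bQ^K_\mu-\bQ^K_\nu|\le\eta$. The projection commutes with quantiles, so the same bound holds for $\bar\mu,\bar\nu$. Set $x_0=-A$, $x_{K+1}=A$, and $x_j=Q_{\bar\mu}(u_j)$ for $1\le j\le K$. By monotonicity, $|Q_{\bar\mu}-Q_{\bar\nu}|\le x_{j+1}-x_j+\eta$ on $(u_j,u_{j+1})$.

Choose $l$ with $u_l\in[1/3,2/3]$. Then $|x_l|\le C$ by \eqref{eq:markov}, so
\[
\sum_{j=0}^K(x_{j+1}-x_j)^p\le(x_l+A)^p+(A-x_l)^p\le2(A+C)^p.
\]
The quantile coupling gives $\Wc_p(\bar\mu,\bar\nu)\le\eta+(2/K)^{1/p}(A+C)$. Hence $\Delta_p(\bQ^K)\le(\lambda+o(1))r_K(2/K)^{1/p}$.

For the lower bound, put $A=r_K/\lambda$, $t=1/(K+2)$ and $\mu=t\delta_{-A}+(1-2t)\delta_0+t\delta_A$. By \eqref{eq:rapid}, $te^{H(A)}\to0$, so $\mu\in\Cc_{H,L}$ for large $K$. This law has the same features as $\delta_0$, and $\Wc_p(\mu,\delta_0)=(2t)^{1/p}A$. We conclude by letting $\lambda\downarrow1$ in both bounds.
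\end{proof}

\subsection{The moment network}

In any dimension, this network is $\Phi(\bM^K_\mu)$, where $\bM^K_\mu=(\E_{X\sim\mu}[X^k])_{k_1+\dots+k_d\le K}$.

\begin{Theorem}\label{th:mom}
Let $d\ge1$, $1\le p<\infty$ and $L>1$, and let $H$ be a tail function.
\begin{itemize}
\item[(i)] If $\int_1^\infty H(r)r^{-2}\dd r=\infty$, then $B_K\to\infty$ and
\[
\lim_{K\to\infty}B_K\,\Delta_p(\bM^K)=\Lambda_{d,p},
\qquad\text{that is,}\qquad
\Ec_p(\bM^K)\sim\frac{\Lambda_{d,p}}{2B_K}.
\]
For every continuous $V$ on $\Cc_{H,L}$,
\[
e(V,\bM^K)\le\frac12\,\omega_V\Big(\frac{\Lambda_{d,p}+o(1)}{B_K}\Big)\longrightarrow0,
\]
where the $o(1)$ does not depend on $V$.
\item[(ii)] If the integral is finite, there is a $1$-Lipschitz $V$ with $\inf_Ke(V,\bM^K)>0$.
\end{itemize}
\end{Theorem}

\begin{proof}
By Lemmas \ref{lem:net} and \ref{lem:green}, part (i) reduces to the limit of $B_K\Delta_p(\bM^K)$. Steps 1--3 prove this limit, and Step 4 proves (ii). Fix $\eps\in(0,1/2)$.

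\emph{Step 1: the upper bound.} Let $\mu,\nu\in\Cc_{H,L}$ satisfy $\bM^K_\mu=\bM^K_\nu$. Write $B=B_K$, and let $\alpha_0,\beta_0$ be the images of $\mu,\nu$ under $x\mapsto Bx$. Let $P$ be as in Lemma \ref{lem:exp} and let $\theta$ be a unit vector. The polynomial $P(\theta\cdot x)$ has the same integral under $\mu$ and $\nu$, and $H(|\theta\cdot x|)\le H(|x|)$. Hence
\begin{equation}\label{eq:close}
|\hat\alpha_0(\xi)-\hat\beta_0(\xi)|\le Ce^{-c\sqrt B},\qquad|\xi|\le1-\eps.
\end{equation}

We now turn this estimate into an exact equality. Fix a real even Schwartz function $\psi$ with $\hat\psi=1$ on $\{|\xi|\le1-2\eps\}$ and $\hat\psi=0$ on $\{|\xi|\ge1-\eps\}$. The function $f=\psi*(\alpha_0-\beta_0)$ has integral zero and absolute moments of every order. Fourier inversion and \eqref{eq:close} give $\|f\|_\infty\le Ce^{-c\sqrt B}$. The moments of order $p+1$ are bounded on $\Cc_{H,L}$, so $\int(1+|x|)^{p+1}|f|\dd x\le CB^{p+1}$. Splitting at $|x|=B^{2p+2}$, we find
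\begin{equation}\label{eq:small}
\int(1+|x|)^p|f|\dd x\le Ce^{-c\sqrt B}B^{(2p+2)(p+d)}+CB^{-p-1}=O(B^{-p-1}).
\end{equation}

Set $m=\int f^+\dd x=\int f^-\dd x$ and
\[
\alpha=\frac{\alpha_0+f^-\dd x}{1+m},\qquad\beta=\frac{\beta_0+f^+\dd x}{1+m}.
\]
These laws have moments of every order. The difference $\hat\alpha-\hat\beta=(1-\hat\psi)(\hat\alpha_0-\hat\beta_0)/(1+m)$ vanishes for $|\xi|\le1-2\eps$. By scaling, $\Wc_p(\alpha,\beta)\le\Lambda_{d,p}/(1-2\eps)$.

Couple $\alpha_0$ with $\alpha$ by leaving $\alpha_0/(1+m)$ in place and coupling the remaining masses independently. By \eqref{eq:small},
\[
\Wc_p(\alpha_0,\alpha)^p\le\iint|x-y|^p\alpha_0(\mathrm{d}x)f^-(y)\dd y\le C\Big(mB^p+\int|y|^pf^-(y)\dd y\Big)=O(1/B).
\]
The same bound holds for $\beta_0$ and $\beta$. So $B\,\Wc_p(\mu,\nu)\le\Lambda_{d,p}/(1-2\eps)+O(B^{-1/p})$, uniformly in the pair $(\mu,\nu)$. Since $\eps$ is arbitrary, $\limsup B_K\Delta_p(\bM^K)\le\Lambda_{d,p}$.

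\emph{Step 2: a spectral gap gives almost equal moments.} Now fix any laws $\alpha,\beta$ admissible in the definition of $\Lambda_{d,p}$. Put
\[
S_K=(1+2\eps)B_K,\qquad\delta=\frac\eps{1+\eps},\qquad\kappa=\frac{1+\eps}{1+2\eps}<1.
\]
Let $\mu^0_K,\nu^0_K$ be the images of $\alpha,\beta$ under $x\mapsto S_K^{-1}x\,\mathbf 1_{|x|\le\delta S_K}$. Let $\Pi_K$ be the set of real polynomials of total degree at most $K$ with $|P(x)|\le e^{H(|x|)}$ on $\R^d$. We claim that
\begin{equation}\label{eq:eta}
\eta_K:=\sup_{P\in\Pi_K}\Big|\int P\dd(\mu^0_K-\nu^0_K)\Big|\longrightarrow0.
\end{equation}

For $|x|\le\delta$, a unit vector $\theta$ and $s\in\R$, we have
\[
\Big|x+\frac{s\theta}{1+\eps}\Big|\le\frac{\eps+|s|}{1+\eps}\le\max(1,|s|).
\]
Since $H(1)=0$, Lemma \ref{lem:BW} applies to $s\mapsto P(x+s\theta/(1+\eps))$ for each $P\in\Pi_K$. It gives $|P(x+iy)|\le e^{(1+\eps)B_K|y|}$ for all $y\in\R^d$. Hence, for any sequence $P_K\in\Pi_K$, the functions $F_K(z)=P_K(z/S_K)$ satisfy
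\begin{equation}\label{eq:type}
|F_K(x+iy)|\le e^{\kappa|y|},\qquad|x|\le\delta S_K,\quad y\in\R^d.
\end{equation}

By Montel's theorem, every subsequence has a further subsequence converging locally uniformly on $\C^d$. Its limit $F$ is entire and satisfies $|F(x+iy)|\le e^{\kappa|y|}$. Along this subsequence, \eqref{eq:type} and dominated convergence give
\[
\int P_K\dd(\mu^0_K-\nu^0_K)\longrightarrow\int F\dd(\alpha-\beta).
\]
By the Paley--Wiener--Schwartz theorem, the Fourier transform of the bounded function $F|_{\R^d}$ is supported in $\{|\xi|\le\kappa\}$. Take an even Schwartz function $\chi$ whose transform equals $1$ near this ball and is supported in the unit ball. Then $F=F*\chi$, while $\chi*(\alpha-\beta)=0$ by \eqref{eq:gap}. Fubini's theorem gives $\int F\dd(\alpha-\beta)=0$, which proves \eqref{eq:eta}.

\emph{Step 3: the lower bound.} Consider the functions $Pe^{-H(|\cdot|)}$ with $\deg P\le K$. They form a subspace of $C_0(\R^d)$, on which the linear form $Pe^{-H(|\cdot|)}\mapsto\int P\dd(\mu^0_K-\nu^0_K)$ has norm $\eta_K$. By the Hahn--Banach and Riesz theorems, there is a real measure $\tau_K$ with
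\[
\int e^{H(|x|)}\dd|\tau_K|\le\eta_K,\qquad\int P\dd\tau_K=\int P\dd(\mu^0_K-\nu^0_K)\quad(\deg P\le K).
\]
Taking $P=1$ shows that $\tau_K^+$ and $\tau_K^-$ have the same mass $m_K\le\eta_K$. The probability measures
\[
\mu_K=\frac{\mu^0_K+\tau_K^-}{1+m_K},\qquad\nu_K=\frac{\nu^0_K+\tau_K^+}{1+m_K}
\]
have the same moments up to degree $K$.

Since $\mu^0_K$ and $\nu^0_K$ are supported in the unit ball, the integral of $e^{H(|x|)}$ under $\mu_K$ or $\nu_K$ is at most $1+\eta_K$. So both laws belong to $\Cc_{H,L}$ for large $K$. Their images under $x\mapsto S_Kx$ converge in total variation to $\alpha$ and $\beta$. The distance $\Wc_p$ is lower semicontinuous for weak convergence, so
\[
\liminf_K(1+2\eps)B_K\Delta_p(\bM^K)\ge\liminf_KS_K\Wc_p(\mu_K,\nu_K)\ge\Wc_p(\alpha,\beta).
\]
Taking the supremum over $(\alpha,\beta)$ and letting $\eps\downarrow0$ completes (i).

\emph{Step 4: the convergent case.} The function $H_1=H+\log^+$ is a tail function whose integral is also finite. By Lemmas \ref{lem:green} and \ref{lem:BW}, every complex polynomial of one variable satisfies $|P(i)|\le C\sup_{x\in\R}|P(x)|e^{-H_1(|x|)}$, with $C$ independent of the degree. As in Step 3, there is a complex measure $\tau$ on $\R$ with $\int e^{H_1(|x|)}\dd|\tau|<\infty$ and $\int P\dd\tau=P(i)$ for all $P$.

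The measure $(x-i)\tau$ is nonzero and annihilates all polynomials. Its real or imaginary part is therefore a nonzero real measure $\sigma$ with vanishing moments and $\int e^{H(|x|)}\dd|\sigma|<\infty$. For small $t>0$, the laws
\[
\mu_\pm=t\sigma^\pm+(1-t\sigma^+(\R))\delta_0,
\]
placed on a coordinate axis of $\R^d$, belong to $\Cc_{H,L}$. They are distinct and have the same moments of all degrees. For $V=\Wc_p(\cdot,\mu_+)$ we get $e(V,\bM^K)\ge\Wc_p(\mu_+,\mu_-)/2>0$ for every $K$.
\end{proof}

\begin{Remark}
The alternative between (i) and (ii) is the classical one in Bernstein's approximation problem \cite{Lub}. The new part is the limit in (i). The laws on any bounded rectangle form a compact subset of $\Cc_{H,L}$ for large $L$, and passing to a subset does not increase $\Delta_p$. Theorems \ref{th:quant} and \ref{th:mom} therefore imply both approximation theorems of \cite{W}.
\end{Remark}

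\subsection{The quantile of moments network}\label{sec:qm}

For $d\ge2$ and tails as in Theorem \ref{th:mom}(ii), neither of the previous theorems gives a universal network. We use instead the features introduced in the numerical section of \cite{W}. Let $\mu^{(k)}$ be the law of $X^k$ when $X\sim\mu$, and set
\[
\bL^{K_M,K_Q}_\mu=\Big(Q_{\mu^{(k)}}\Big(\frac j{K_Q+1}\Big)\Big)_{k_1+\dots+k_d\le K_M,\ 1\le j\le K_Q}.
\]
These features are defined even when the monomials are not integrable. The proof below uses analytic continuation, as do the Cram\'er--Wold theorems with restricted directions \cite{CFR}. We apply it to the Mellin transform, for which one finite moment is enough.

\begin{Theorem}\label{th:qm}
Let $d\ge1$ and $1\le p<\infty$. Let $\Sc$ be any compact subset of $\Pc_p(\R^d)$, and let $V$ be continuous on $\Sc$. For every $\eps>0$ and all sufficiently large $K_M,K_Q$, there is a network $\Phi$ such that
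\[
\big|V(\mu)-\Phi(\bL^{K_M,K_Q}_\mu)\big|\le\eps\qquad\text{for all }\mu\in\Sc.
\]
For $d=1$ one can take $K_M=1$, which is the quantile network.
\end{Theorem}

\begin{proof}
\emph{Step 1: the laws of the monomials determine the law.} Let $X,Y$ be integrable random vectors such that $X^k$ and $Y^k$ have the same law for every $k\in\N^d$. Fix a nonempty $J\subset\{1,\dots,d\}$ and $b\in\{0,1\}^J$, and define
\[
f_X(s)=\E\prod_{j\in J}\sgn(X_j)^{b_j}|X_j|^{s_j},\qquad\operatorname{Re}s_j>0,\quad\sum_{j\in J}\operatorname{Re}s_j<1.
\]
The product is taken to be zero if $X_j=0$ for some $j\in J$. It is dominated by $1+|X|$, so $f_X$ is holomorphic on this tube.

Let $k$ be supported on $J$, with $k_j\ge1$ and $k_j\equiv b_j\pmod2$ for $j\in J$. At a point $s=tk$ of the tube with $t>0$, the product equals $\sgn(X^k)|X^k|^t$. Hence $f_X(tk)=f_Y(tk)$. Such points are dense among the real points of the tube, so $f_X=f_Y$ on the whole tube.

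Taking linear combinations over $b$, we find that $\E\prod_{j\in J}\mathbf 1_{\sigma_jX_j>0}|X_j|^{s_j}$ is the same for $X$ and $Y$, for each $\sigma\in\{\pm1\}^J$. Fix $\operatorname{Re}s$. As a function of $\operatorname{Im}s$, this is the Fourier transform of a finite measure in the variables $\log|x_j|$. By Fourier uniqueness, the laws of $(X_j)_{j\in J}$ and $(Y_j)_{j\in J}$ agree on every open orthant. Therefore
\[
\E\prod_{j\in J}(e^{i\xi_jX_j}-1)=\E\prod_{j\in J}(e^{i\xi_jY_j}-1),\qquad\xi\in\R^d,
\]
because the integrand vanishes off these orthants. Summing over $J$ and adding $1$ gives $\E e^{i\xi\cdot X}=\E e^{i\xi\cdot Y}$.

\emph{Step 2: compactness.} The features are bounded on $\Sc$, because $\Sc$ is tight. Suppose that the conclusion fails along a sequence with $K_M,K_Q\to\infty$. By Lemma \ref{lem:net}, there are $\mu_n,\nu_n\in\Sc$ whose corresponding features differ by at most $1/n$, while $|V(\mu_n)-V(\nu_n)|\ge\eps$. After extraction, $\mu_n\to\mu$ and $\nu_n\to\nu$, with $\mu\ne\nu$.

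Fix $k$ and $0<u<u'<1$. For large $n$, the monomial $x^k$ is among those used and some quantile level lies in $[u,u']$. Thus
\[
Q_{\mu_n^{(k)}}(u)\le Q_{\nu_n^{(k)}}(u')+1/n.
\]
The laws $\mu_n^{(k)}$ and $\nu_n^{(k)}$ converge weakly, so $Q_{\mu^{(k)}}(u)\le Q_{\nu^{(k)}}(u')$ at continuity points. Letting $u'\downarrow u$ and exchanging $\mu$ and $\nu$ gives $\mu^{(k)}=\nu^{(k)}$. Step 1 then yields $\mu=\nu$, a contradiction. For $d=1$, the single exponent $k=1$ already gives the contradiction.
\end{proof}

\section{Test cases}\label{sec:tests}

We evaluate the formulas for $p=2$ and $H(r)=(r^q-1)_+$, with $q>0$. The errors do not depend on $L$ to first order. By inclusion between classes, the results therefore also hold for $\{\mu:\E e^{|X|^q}\le L\}$ with $L>e$. Here $h(r)=qr^q\mathbf 1_{r\ge1}$, so
\[
N(a)=\gamma_qa^q+O(1),\qquad\gamma_q=\frac{2\,\Gamma((q+1)/2)}{\sqrt\pi\,\Gamma(q/2)},\qquad\gamma_1=\frac2\pi,\quad\gamma_2=1.
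\]
Thus $a_s\sim(s/\gamma_q)^{1/q}$, and \eqref{eq:B} gives
\[
B_K\sim\frac q{q-1}\,\gamma_q^{1/q}K^{1-1/q}\quad(q>1),\qquad B_K\sim\frac2\pi\log K\quad(q=1).
\]
For $q<1$, the sequence $B_K$ is bounded.

\subsection{Univariate case}

Both networks have $K$ nonconstant inputs. Since $\Lambda_{1,2}=\pi$, their worst-case errors have the following equivalents.
\begin{center}
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{c|c|c}
Tail & Moment network & Quantile network\\\hline
$q>1$ & $\dfrac{\pi(q-1)}{2q\,\gamma_q^{1/q}}\,K^{-1+1/q}$ & $\dfrac{(\log K)^{1/q}}{\sqrt{2K}}$\\
$q=2$ & $\dfrac\pi{4\sqrt K}$ & $\sqrt{\dfrac{\log K}{2K}}$\\
$q=1$ & $\dfrac{\pi^2}{4\log K}$ & $\dfrac{\log K}{\sqrt{2K}}$\\
$q<1$ & does not tend to $0$ & $\dfrac{(\log K)^{1/q}}{\sqrt{2K}}$
\end{tabular}
\end{center}
Moments are asymptotically better when $q\ge2$, and quantiles are better when $q<2$. For Gaussian tails the two errors differ by a factor of order $\sqrt{\log K}$.

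\subsection{Multivariate case}

In dimension $d$, the moment column is multiplied by $\Lambda_{d,2}/\pi$, which has order $d$ by Proposition \ref{prop:L}. Let $K(\eps)$ be the least degree with worst-case error at most $\eps$. For fixed $d$ and $\eps\to0$,
\[
K(\eps)\sim\Big(\frac{\Lambda_{d,2}}{4\eps}\Big)^2\quad(q=2),\qquad\log K(\eps)\sim\frac{\pi\Lambda_{d,2}}{4\eps}\quad(q=1).
\]
For $q<1$ and small $\eps$, no degree suffices. The quantile of moments network remains universal in that case, by Theorem \ref{th:qm}.

\section{Conclusion}\label{sec:concl}

The compact support assumption can be removed from both approximation theorems of \cite{W}. On the classes $\Cc_{H,L}$, the worst-case errors of the two networks are determined up to a factor $1+o(1)$ whenever they tend to zero. For moments, the whole effect of the tail is carried by the bandwidth $B_K$. Quantiles of monomials need no tail condition beyond compactness in the Wasserstein space.

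These results assume exact features and do not bound the number of neurons. We have a closed form for $\Lambda_{d,p}$ only when $d=1$ and $p\le2$, and Theorem \ref{th:qm} comes without a rate.

\begin{thebibliography}{99}

\bibitem{BB} K. Bo{\l}botowski and G. Bouchitt\'e. Sharp inequalities between Zolotarev and Wasserstein distances in $\Pc_2(\R^d)$. arXiv:2511.00232, 2025.

\bibitem{BC} B. Borda and J.-C. Cuenin. Smoothing inequalities for transport metrics in compact spaces. arXiv:2510.21380, 2025.

\bibitem{BR} V. S. Buyarov and E. A. Rakhmanov. Families of equilibrium measures in an external field on the real axis. \emph{Sb. Math.} 190, 1999.

\bibitem{Ca} J. W. S. Cassels. \emph{An Introduction to the Geometry of Numbers}. Springer, 1959.

\bibitem{CFR} J. A. Cuesta-Albertos, R. Fraiman and T. Ransford. A sharp form of the Cram\'er--Wold theorem. \emph{J. Theoret. Probab.} 20, 2007.

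\bibitem{G} M. I. Ganzburg. Limit theorems of polynomial approximation with exponential weights. \emph{Mem. Amer. Math. Soc.} 192, 2008.

\bibitem{Ho} L. H\"ormander. A new proof and a generalization of an inequality of Bohr. \emph{Math. Scand.} 2, 1954.

\bibitem{KW} F. Koehler and B. Wu. Constructive approximation under Carleman's condition, with applications to smoothed analysis. Preprint, 2025.

\bibitem{KV} W. Kong and G. Valiant. Spectrum estimation from samples. \emph{Ann. Statist.} 45, 2017.

\bibitem{LLPS} M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6, 1993.

\bibitem{Lub} D. S. Lubinsky. A survey of weighted polynomial approximation with exponential weights. \emph{Surv. Approx. Theory} 3, 2007.

\bibitem{MMRS} C. Musco, C. Musco, L. Rosenblatt and A. V. Singh. Sharper bounds for Chebyshev moment matching, with applications. arXiv:2408.12385, 2024.

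\bibitem{PW} H. Pham and X. Warin. Mean-field neural networks: learning mappings on Wasserstein space. arXiv:2210.15179, 2022.

\bibitem{RKSF} S. T. Rachev, L. B. Klebanov, S. V. Stoyanov and F. J. Fabozzi. \emph{The Methods of Distances in the Theory of Probability and Statistics}. Springer, 2013.

\bibitem{RW} P. Rigollet and J. Weed. Uncoupled isotonic regression via minimum Wasserstein deconvolution. arXiv:1806.10648, 2018.

\bibitem{Rio} E. Rio. Upper bounds for minimal distances in the central limit theorem. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45, 2009.

\bibitem{ST} E. B. Saff and V. Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.

\bibitem{SYZ} Z. Shi, Z. Yu and D.-X. Zhou. Learning theory of distribution regression with neural networks. arXiv:2307.03487, 2023.

\bibitem{Sph} \emph{Uniform approximation and widths of the classes $H^\omega$ on the sphere}. arXiv:2612.43836.

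\bibitem{Wang} Y. Wang, Z. Wang, W. Lu et al. From distributions to stochastic processes: neural approximation of measure-valued maps. arXiv:2609.33649, 2026.

\bibitem{W} X. Warin. Quantile and moment neural networks for learning functionals of distributions. arXiv:2303.11060, 2023.

\bibitem{Y} V. A. Yudin. The multidimensional Jackson theorem. \emph{Math. Notes} 20, 1976.

\end{thebibliography}

\end{document}
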